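\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist{nolistsep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathbb E}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\Zd}{Z_{\mathrm{dyn}}}
\newcommand{\Zc}{Z_{\mathrm{const}}}
\newcommand{\Pd}{\Pi_{\mathrm{dyn}}}
\newcommand{\Pc}{\Pi_{\mathrm{const}}}

\title{\bf Constant Prices Under the Markov Chain Choice Model: The Exact Fluid Loss and a Network-Independent Stochastic Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller with limited resources can often change its assortment more easily than its prices. Kleywegt and Shao proved that constant prices are optimal in the fluid approximation of this problem, under the Markov chain choice model with exponential purchase probabilities. We remove the exponential assumption, and we then remove the fluid approximation. In the fluid problem, we determine the exact worst-case loss from constant prices for arbitrary continuous purchase probabilities and compact price sets. For finite price menus, the same ratio is the NP-hardness threshold for finding the best constant prices. In the stochastic problem, we prove that constant prices with dynamic assortments earn at least $1/18$ of the optimal dynamic-pricing profit whenever the purchase probabilities are log-concave on price intervals. This holds for every resource network, all capacities and every transition matrix. Earlier guarantees decay like $1/L$ when products use $L$ resources. We also show that no such constant exists for Pareto purchase probabilities, although constant prices remain exactly optimal in their fluid problem.
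\end{abstract}

\section{Introduction}

Airlines, hotels and retailers control demand in two ways: they change prices, and they open and close products. Many of them fix prices at the start of the season and use only the second control. We ask how much profit this practice gives up when products share limited resources and customers substitute according to the Markov chain (MC) choice model.

Three kinds of answers are available:
\begin{enumerate}[label=(\roman*)]
\item in the fluid problem with exponential purchase probabilities, constant prices lose nothing \citep{ks};
\item for a single product with stochastic demand, the worst-case loss is known \citep{gvr,dfk};
\item in a stochastic network where each product uses one unit of at most $L$ resources, rounding a fluid solution retains a fraction $1/(L+1)$ of its value \citep{mrst}, and somewhat more in special cases \citep{mmz}.
\end{enumerate}
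Together, (i) and (iii) give a guarantee of order $1/L$ for constant prices under stochastic demand. A comparison with the fluid value cannot improve this order, because the fluid value can exceed the profit of every policy by a factor of order $L$.

We first settle the fluid problem for general purchase probabilities (Theorems \ref{thm:fluid} and \ref{thm:hard}). Our main result, Theorem \ref{thm:main}, then compares constant prices directly with the optimal stochastic policy. To our knowledge, it is the first such guarantee that does not depend on the network, even for independent demands. Theorem \ref{thm:pareto} shows that the condition which makes the fluid theorem exact does not suffice for the stochastic one. Table \ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{l||l|l}
\hline
Problem and purchase probabilities & Earlier work & This paper\\
\hline\hline
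Fluid, arbitrary & $1$ if exponential & exactly $\min_j\kappa_j\in[1/2,1]$\\
Fluid, regular & $1$ if exponential & $1$\\
\hline
Stochastic, log-concave & order $1/L$ if exponential & at least $1/18$\\
Stochastic, regular & $1-1/e$ for one product & no positive constant\\
\hline
\end{tabular}
\caption{Worst-case ratio of constant-price profit to dynamic-price profit. The single-product quantity $\kappa_j$ is defined in Section \ref{sec:fluid}.}
\label{tab}
\end{table}

The closest work is \citet{ks}, which builds on \citet{ft} and \citet{dst}. Theorem \ref{thm:fluid} contains their constant-price theorem and generalizes their convex reformulation. Theorem \ref{thm:main} covers their model, including its price bounds. For small $L$, the bound $1/(L+1)$ is numerically better than ours.

Section \ref{sec:lit} discusses related work, and Section \ref{sec:model} sets up the model. Sections \ref{sec:fluid} and \ref{sec:stoch} treat the fluid and stochastic problems. Section \ref{sec:concl} concludes. The proofs are collected in the Appendix.

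\section{Related Literature}\label{sec:lit}

\emph{\underline{Markov Chain Choice}:} The model was studied systematically by \citet{bgg}. \citet{ft} described the sales rates attainable by randomizing over assortments, and Lemma \ref{lem:rates} is a form of their result. \citet{dst} introduced price-dependent purchase probabilities and optimized in the space of sales. Letting stock-outs steer substitution, as in Lemma \ref{lem:limits}, is familiar from inventory planning under this model \citep{mou}.

\emph{\underline{Static and Dynamic Prices}:} For one product, the fluid problem needs one price under regular demand and two prices in general \citep{gvr}. This reflects the ironing of \citet{mye}. \citet{dfk} obtained the tight single-product gaps, including a factor of $2$ for irregular demand. \citet{msz} studied price calendars that are fixed in advance. Universal guarantees for static prices are also known for reusable resources \citep{bes} and vehicle sharing \citep{es}. These models do not include general resource constraints.

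\emph{\underline{Rounding and Simple Mechanisms}:} Our stochastic proof uses several known ideas. Discarding sales that conflict with other sales is contention resolution \citep{cvz,fsz}. Separating rare high prices from common ones resembles the core--tail decomposition of \citet{ly}. The logarithmically distributed price of Lemma \ref{lem:low} is standard in online revenue management; see \citet{bq}. \citet{hr} found a contrast between monotone hazard rates and regularity in downward-closed auctions, which parallels Theorems \ref{thm:main} and \ref{thm:pareto}. Capacities and last-exit decompositions are classical \citep{ksk}. The new ingredients are the coupling in Lemma \ref{lem:thin} and the contention resolution scheme in Lemma \ref{lem:safe}, which handles adaptively generated sales in an arbitrary chain.

\section{Markov Chain Choice Model}\label{sec:model}

Let $\J$ be a set of $J$ products. We measure prices net of unit costs, so a sale at price $x$ earns $x$. Product $j$ has a nonempty compact price set $X_j\subset\mathbb R$ and a continuous purchase probability $Q_j:X_j\to[0,1]$. Finite price menus are included.

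An \emph{offer} is an assortment $\mathcal A\subseteq\J$ together with a price vector $x$. A customer starts at product $j$ with probability $\theta_j$. On each visit to $j$ she buys with probability $q_j=\mathbf 1(j\in\mathcal A)Q_j(x_j)$. Otherwise she moves to $i$ with probability $\rho_{ji}$, or leaves. The matrix $\rho$ is substochastic and $I-\rho$ is invertible. Put $\Gamma=(I-\rho)^{-1}=\sum_{n\ge0}\rho^n$.

After a change of time, customers arrive at a constant rate $\lambda$ on $[0,1]$. A sale of $j$ uses $\phi_{rj}\ge0$ units of resource $r$, whose capacity is $b_r\ge0$. The row vectors $v$ of visit rates and $d$ of sales rates satisfy $d_j=q_jv_j$ and $v=\lambda\theta+(v-d)\rho$. With $V=\lambda\theta\Gamma$, the second equation reads
\begin{equation}
v=V-d(\Gamma-I).\tag{$\mathsf{Balance}$}\label{eq:bal}
\end{equation}
Since $\Gamma-I\ge0$, reducing sales can only increase visits. Products with $V_j=0$ are never visited, and we delete them. Define
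\[
M_{ij}=\frac{\Gamma_{ij}}{V_j},\qquad
\Lambda_j(x)=\frac{V_jQ_j(x)}{1+(\Gamma_{jj}-1)Q_j(x)}.
\]
Thus $\Lambda_j(x)$ is the sales rate of $j$ when it is offered alone at price $x$. From $d\le v$ and $\Gamma_{ij}\le\Gamma_{jj}$ we get, for every offer and all $i,j,x$,
\begin{equation}\label{eq:load}
\sum_{i'} d_{i'}M_{i'j}\le1,\qquad M_{ij}\le M_{jj}\le 1/\Lambda_j(x).
\end{equation}

A \emph{calendar} is a measurable assignment of offers to times in $[0,1]$. In the fluid model, sales accumulate deterministically at rate $d$.

\begin{lemma}\label{lem:limits}
Give each product $j$ a finite, possibly empty, list of prices $x_{jl}$ and limits $\ell_{jl}>0$, with $Q_j(x_{jl})>0$. Put $\ell_j=\sum_l\ell_{jl}$. Suppose that
\[
\sum_l\frac{\ell_{jl}}{Q_j(x_{jl})}\le\bigl(V-\ell(\Gamma-I)\bigr)_j\qquad\text{whenever }\ell_j>0.
\]
Offer each product at its listed prices in turn, moving on when a limit is reached and closing the product after its last limit. In the fluid model, every limit is reached by time $1$.
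\end{lemma}

\begin{lemma}\label{lem:rates}
Fix $x$ with all $Q_j(x_j)>0$. The sales rates $y$ of any assortment satisfy
\begin{equation}\label{eq:rates}
\frac{y_j}{\Lambda_j(x_j)}+\sum_{i\ne j}y_iM_{ij}\le1\qquad\text{whenever }y_j>0.
\end{equation}
Conversely, every $y\ge0$ satisfying \eqref{eq:rates} is the mean sales rate of a random assortment contained in $\{j:y_j>0\}$.
\end{lemma}

\begin{proof}[Proofs] See Appendix \ref{app:model}. \end{proof}

\section{Joint Price and Assortment Decisions in the Fluid Problem}\label{sec:fluid}

Let $\Zd$ be the largest fluid profit of a calendar that respects the capacities. Let $\Zc$ be the corresponding value for calendars with a constant price vector. For $q\in[0,1]$ define
\[
R_j(q)=\max_{x\in X_j}\ \max\{x,0\}\,\min\{q,Q_j(x)\}.
\]
This is the best profit per visit from one price when at most a fraction $q$ of visits may end in a sale. Let $\overline R_j$ be its least concave majorant. With $0/0=1$, put
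\[
\kappa_j=\inf_{0<q\le1}R_j(q)/\overline R_j(q).
\]
Consider the following convex problem in $2J$ variables, where a term with $v_j=0$ is zero:
\begin{equation}
\max_{v,d}\Bigl\{\sum_jv_j\overline R_j(d_j/v_j)\ :\ \eqref{eq:bal},\ \ 0\le d\le v,\ \ \sum_j\phi_{rj}d_j\le b_r\ \ \forall r\Bigr\}.
\tag{$\mathsf{RP}$}\label{eq:rp}
\end{equation}
Call $Q_j$ \emph{regular} if $X_j$ is an interval, $Q_j$ is strictly decreasing, and $qQ_j^{-1}(q)$ is concave. The functions $e^{\alpha-\beta x}$ with $\beta>0$, used by \citet{ks}, are regular. So is $x^{-2}$.

\begin{theorem}\label{thm:fluid}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\Zd$ is the value of \eqref{eq:rp}, and it is attained with at most two prices per product. $\Zc$ is the value of \eqref{eq:rp} with $R_j$ in place of $\overline R_j$.
\item $\Zc\ge(\min_j\kappa_j)\Zd$, and every $\kappa_j\ge1/2$. For any given purchase probabilities and price sets, the factor $\min_j\kappa_j$ is best possible.
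\item Constant prices are optimal for all choices of $\lambda,\theta,\rho,\phi,b$ if and only if every $R_j$ is concave. This holds when every $Q_j$ is regular.
\end{enumerate}
\end{theorem}

The same ratio determines how well the best constant prices can be computed.

\begin{theorem}\label{thm:hard}
Fix a finite rational price menu with rational purchase probabilities and ratio $\kappa<1$. Consider instances in which every product has this menu. Constant prices and limits earning at least $\kappa\Zc$ can be computed in polynomial time. For every $\varepsilon>0$, it is NP-hard to approximate $\Zc$ within a factor $\kappa+\varepsilon$, even when $\rho=0$.
\end{theorem}

\begin{proof}[Proofs] See Appendices \ref{app:fluid} and \ref{app:hard}. \end{proof}

\section{Stochastic Network Revenue Management with Pricing}\label{sec:stoch}

Now customers arrive as a Poisson process. A policy makes each customer an offer that may depend on the past and on private randomness. It may offer a product only if the remaining resources suffice to sell it. Let $\Pd$ be the optimal expected profit. Let $\Pc$ be the supremum over policies that fix the price vector at time $0$ and afterwards change only the assortment. Randomizing this price vector does not increase $\Pc$, since one can condition on its best realization.

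\begin{theorem}\label{thm:main}
Suppose that each $X_j$ is an interval and each $Q_j$ is positive, nonincreasing and log-concave. Then, for all $\lambda,\theta,\rho,\phi,b$,
\[
\Pc\ \ge\ \Pd/18.
\]
\end{theorem}

Log-concavity of $Q_j$ is the monotone hazard rate condition on valuations. The only property of the resource constraints that we use is that the set of feasible sales vectors is downward closed.

Rates are bounded and offers form a compact set. By standard intensity control \citep[Chapter VII]{bre}, there is an optimal policy whose offer depends only on the time and the sales so far. Fix it as the \emph{reference policy}, and write $x_j(t)$ and $d_j(t)$ for its predictable prices and sales intensities. We split its sales into three groups and build one constant-price policy for each:
\begin{enumerate}
\item Sales at low prices are copied using a randomly drawn price.
\item Sales at high prices with little demand are copied after drawing, at time $0$, a hint about which of them may occur.
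\item Sales at high prices with much demand are simulated before the season and then used as booking limits.
\end{enumerate}

\subsection{Price Classes}

Products with $\max X_j\le0$ earn no positive profit. Our policies never offer them, and we count their reference sales as low. For any other product, let $x_j^*>0$ maximize $x\Lambda_j(x)$ over $X_j$.

The function $1/\Lambda_j=(1/Q_j+\Gamma_{jj}-1)/V_j$ is a log-convex function plus a nonnegative constant, so $\Lambda_j$ is log-concave. If $x_j^*<\max X_j$, optimality shows that the right derivative of $\ln\Lambda_j$ at $x_j^*$ is at most $-1/x_j^*$. Hence
\begin{equation}\label{eq:decay}
\Lambda_j(x')\le e^{-(x'-x)/x_j^*}\Lambda_j(x)\qquad(x_j^*\le x\le x'\le\max X_j).
\end{equation}

A sale of $j$ at a price below $441x_j^*$ is \emph{low}. For each integer $k\ge21$ with $k^2x_j^*\in X_j$, the \emph{class} $c=(j,k)$ consists of the sales of $j$ at prices in $[k^2x_j^*,(k+1)^2x_j^*)$. The classes of a product are ordered by $k$. Put
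\[
p_c=(k-1)^2x_j^*,\qquad \Lambda_c=\Lambda_j(p_c),\qquad \delta_c=e^{-(2k-1)}.
\]
Let $d_c(t)$ be the intensity of class-$c$ sales and $N_c$ their total number. Each earns at most $1.21p_c$. If $c^+$ denotes the next class, when it exists, then \eqref{eq:decay} gives
\begin{equation}\label{eq:class}
d_c(t)\le\delta_c\Lambda_c,\qquad \Lambda_{c^+}\le\delta_c\Lambda_c,\qquad p_{c^+}\le2p_c,\qquad \sum_{c\text{ of }j}\delta_c<2\cdot10^{-18}.
\end{equation}
Set $H=10^6$. A class is \emph{thin} if $\Lambda_c\le H$, and \emph{thick} otherwise. Let $W_{\rm low}$ be the expected profit from low sales. Let $W_{\rm thin}$ and $W_{\rm thick}$ be the sums of $p_c\E N_c$ over the thin and the thick classes. Then
\begin{equation}\label{eq:split}
\Pd\le W_{\rm low}+1.21\,(W_{\rm thin}+W_{\rm thick}).
\end{equation}

\subsection{Low and Thin Sales}

\begin{lemma}\label{lem:low}
$W_{\rm low}\le(1+\ln441)\,\Pc\le7.09\,\Pc$.
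\end{lemma}

A thin class is very unlikely to sell, and the slightly lower price $p_c$ attracts far more demand than the class needs. We can therefore post $p_c$ with a small probability and compensate with a higher sales rate. These probabilities are summable, so different classes of one product rarely compete for its price.

\begin{lemma}\label{lem:thin}
$W_{\rm thin}\le4.01\,\Pc$.
\end{lemma}

\begin{proof}[Proofs] See Appendix \ref{app:lowthin}. \end{proof}

\subsection{Thick Sales}

The sales of a simulated season respect the resource constraints. However, fresh customers may be unable to reproduce them, because the products compete for the same visitors. The reference policy may even make its most valuable sales exactly where earlier sales were unusually numerous. The next lemma resolves this competition while discarding very little of each class.

\begin{lemma}\label{lem:safe}
From a run of the reference policy one can choose integers $0\le Y_c\le N_c$ for the thick classes with the following properties, where $Y_j$ is the sum of $Y_c$ over the thick classes of $j$:
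\begin{enumerate}[label=(\alph*)]
\item $\E Y_c\ge0.999\,\E N_c$;
\item $Y_c\le2\Lambda_c/H$;
\item $\sum_iY_iM_{ij}\le4.001$ whenever $Y_j>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:thick}
$W_{\rm thick}\le4.61\,\Pc$.
\end{lemma}

\begin{proof}[Proofs] See Appendices \ref{app:safe} and \ref{app:thick}. \end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:split} and Lemmas \ref{lem:low}, \ref{lem:thin} and \ref{lem:thick},
\[
\Pd\le\bigl(7.09+1.21(4.01+4.61)\bigr)\Pc\le18\,\Pc.\qedhere
\]
\end{proof}

\subsection{Regularity Is Not Enough}

\begin{theorem}\label{thm:pareto}
For every integer $K\ge2$ there is an instance with $\rho=0$, $X_j=[1,K^K]$ and $Q_j(x)=x^{-2}$ for all $j$, in which
\[
\Zc=\Zd\qquad\text{but}\qquad \Pc\le\frac{12}{\sqrt K}\,\Pd .
\]
\end{theorem}

\begin{proof} See Appendix \ref{app:pareto}. \end{proof}

\section{Conclusion}\label{sec:concl}

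In the fluid problem, the worst-case loss from constant prices is determined one product at a time, and regular demand loses nothing. In the stochastic problem, the tails of the purchase probabilities matter. Log-concave tails give a guarantee that is uniform over all networks, and Pareto tails do not.

We do not claim that $1/18$ is the best constant. Our policies are built by simulating a given dynamic policy, so Theorem \ref{thm:main} bounds the value of changing prices but does not compute an optimal policy efficiently. The best constant remains open, as does the case of time-dependent $\theta$ and $\rho$.

\appendix
\section{Proofs}

\subsection{Proofs of Lemmas \ref{lem:limits} and \ref{lem:rates}}\label{app:model}

\begin{proof}[Proof of Lemma \ref{lem:limits}]
Let $d'\le\ell$ be the total sales by time $1$, and let $d'_{jl}$ be the part of $d'_j$ counted against the limit $\ell_{jl}$. Integrating \eqref{eq:bal} shows that the total visits are $v'=V-d'(\Gamma-I)\ge V-\ell(\Gamma-I)$. If $d'_j<\ell_j$, then $j$ was offered throughout, so
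\[
v'_j=\sum_l\frac{d'_{jl}}{Q_j(x_{jl})}<\sum_l\frac{\ell_{jl}}{Q_j(x_{jl})}\le v'_j .
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rates}]
Inequality \eqref{eq:rates} is a rearrangement of $y_j/Q_j(x_j)\le(V-y(\Gamma-I))_j$. By \eqref{eq:bal}, it holds with equality for an offered product. For the converse, apply Lemma \ref{lem:limits} with limits $y_j$, and take the assortment of the resulting calendar at a uniformly random time.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fluid}}\label{app:fluid}

The functions $R_j$ and $\overline R_j$ are continuous and nondecreasing, and
\begin{equation}\label{eq:star}
R_j(wq)\ge wR_j(q)\qquad(0\le w\le1).
\end{equation}
The feasible set of \eqref{eq:rp} is nonempty and compact, so both versions of the program attain their maxima. For each $q$ there are $q',q'',w\in[0,1]$ with
\begin{equation}\label{eq:two}
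q=wq'+(1-w)q'',\qquad \overline R_j(q)=wR_j(q')+(1-w)R_j(q'').
\end{equation}

(a) The total visits $v$ and total sales $d$ of a feasible calendar are feasible for \eqref{eq:rp}. By Jensen's inequality, product $j$ earns at most
\[
\int_0^1v_j(t)\,\overline R_j(q_j(t))\,dt\le v_j\overline R_j(d_j/v_j).
\]
If its price is a constant $x_j$, then $d_j\le Q_j(x_j)v_j$, so it earns at most $v_jR_j(d_j/v_j)$.

Conversely, let $(v,d)$ be feasible. For each $j$ with $v_j>0$, apply \eqref{eq:two} to $q=d_j/v_j$, and let $x',x''$ attain $R_j(q'),R_j(q'')$. Give these prices the limits
\[
wv_j\min\{q',Q_j(x')\}\qquad\text{and}\qquad(1-w)v_j\min\{q'',Q_j(x'')\},
\]
omitting zero limits and nonpositive prices. Then $\ell\le d$ and $\sum_l\ell_{jl}/Q_j(x_{jl})\le v_j\le(V-\ell(\Gamma-I))_j$. By Lemma \ref{lem:limits}, the resulting calendar earns $\sum_jv_j\overline R_j(d_j/v_j)$. It respects the capacities because $\ell\le d$. The same construction with $w=1$ and $q'=q$ uses constant prices and earns $\sum_jv_jR_j(d_j/v_j)$.

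(b) The first inequality follows from (a). By \eqref{eq:star}, $wR_j(q')\le R_j(wq')\le R_j(q)$. The other term in \eqref{eq:two} is bounded in the same way, so $\kappa_j\ge1/2$. For tightness, take $\lambda=1$, $\theta_j=1$, $\rho=0$, and one resource with capacity $q$ and unit consumption. Then $\Zc=R_j(q)$ and $\Zd=\overline R_j(q)$.

(c) The equivalence follows from (b). Now let $Q_j$ be regular on $[\underline x,\overline x]$. Define $g(q)=q\overline x$ on $[0,Q_j(\overline x)]$ and $g(q)=qQ_j^{-1}(q)$ on $[Q_j(\overline x),Q_j(\underline x)]$. The second piece is concave, lies below the line $q\overline x$, and meets that line at the junction. Hence $g$ is concave. Also $R_j(q)=\max\{g(q'):0\le q'\le\min\{q,Q_j(\underline x)\}\}$, and this running maximum of a concave function is concave. \qed

\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}

For a finite menu, \eqref{eq:rp} is a linear program. The last construction in the proof of Theorem \ref{thm:fluid}(a) gives the algorithm.

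For hardness we use the following theorem of \citet{gl}. For all integers $n,k\ge2$ and all $\eta>0$, it is NP-hard to distinguish two cases for an $nk$-uniform hypergraph:
\begin{itemize}
\item \emph{Yes:} the vertices have a $k$-coloring in which every hyperedge contains each color at least $n-1$ times.
\item \emph{No:} every set containing an $\eta$ fraction of the vertices contains a hyperedge.
\end{itemize}
Choose a rational $q\in(0,1]$ with $R(q)/\overline R(q)<\kappa+\varepsilon$. The breakpoints of $\overline R$ are rational, so \eqref{eq:two} holds with $w=s/k$ for some integers $s$ and $k\ge2$. Make each vertex a product, with $\rho=0$ and $\lambda\theta_j=1$. Make each hyperedge a resource of capacity $nkq$, of which each of its vertices uses one unit. By Theorem \ref{thm:fluid}(a), $\Zc$ is the maximum of $\sum_jR(d_j)$ over resource-feasible $d\in[0,1]^J$.

In the No case, the set $\{j:d_j>q\}$ contains no hyperedge. Hence $\Zc\le J(R(q)+\eta R(1))$.

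In the Yes case, each color occurs at most $n+k$ times in a hyperedge. Choose $s$ colors uniformly at random. Set $d_j=\frac n{n+k}q'$ on these colors and $d_j=\frac n{n+k}q''$ on the others. Every hyperedge then has load at most $n(sq'+(k-s)q'')=nkq$. Taking expectations and using \eqref{eq:star} gives $\Zc\ge\frac n{n+k}J\overline R(q)$.

For large $n$ and small $\eta$, the ratio of the two bounds is below $\kappa+\varepsilon$. \qed

\subsection{Proofs of Lemmas \ref{lem:low} and \ref{lem:thin}}\label{app:lowthin}

Both proofs use the following device. At time $0$ the seller draws a random seed and fixes its prices. It then maintains a \emph{virtual} sales process, whose bounded intensities are functions of the seed, the time and the virtual past. Virtual sales that would violate the resource constraints have intensity zero.

Let $y(t)$ be a function of the same data. Suppose that it satisfies \eqref{eq:rates} at the fixed prices, and that each $y_j(t)$ is at most the virtual intensity of $j$. By Lemma \ref{lem:rates}, the seller can make real sales at intensities $y(t)$. It records each real sale as a virtual sale, and generates further virtual sales privately at the remaining intensities. The virtual process then has the prescribed intensities, and hence the prescribed law. The real sales are a subset of the virtual sales, so the policy is feasible.

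\begin{proof}[Proof of Lemma \ref{lem:low}]
Draw $\zeta\in[1,441]$ with $\Pr(\zeta\le z)=(1+\ln z)/(1+\ln441)$. Then
\[
\E[\zeta\mathbf 1(\zeta\le z)]=\frac z{1+\ln441}\qquad(1\le z\le441).
\]
Price $j$ at $P_j=\min\{\zeta x_j^*,\max X_j\}$. Let the virtual process follow the reference policy, so that its law does not depend on $\zeta$. With $\hat x_j=\max\{x_j(t),x_j^*\}$, put
\[
y_j(t)=d_j(t)\,\frac{\Lambda_j(\hat x_j)}{\Lambda_j(x_j(t))}\,\mathbf 1(\zeta x_j^*\le\hat x_j).
\]
Then $y\le d$ and $y_j/\Lambda_j(P_j)\le d_j/\Lambda_j(x_j(t))$. So $y$ inherits \eqref{eq:rates} from $d$.

The choice of $x_j^*$ gives $\hat x_j\Lambda_j(\hat x_j)\ge x_j(t)\Lambda_j(x_j(t))$. Hence, when $x_j(t)<441x_j^*$, the mean of $P_jy_j(t)$ over $\zeta$ is at least $x_j(t)d_j(t)/(1+\ln441)$. It is nonnegative at all other times. Summing over $j$ and integrating proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
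All classes in this proof are thin. Put $D_c(t)=\int_0^td_c(s)\,ds$ and $\mu_c=\delta_c(\Lambda_c+1)$. By \eqref{eq:class},
\begin{equation}\label{eq:mu}
\mu_c-D_c(t)\ge\delta_c,\qquad \sum_{c\text{ of }j}\mu_c\le10^{-3}.
\end{equation}
Let $\pi_c(t)=1$ if a class-$c$ sale occurred before $t$, and let $\pi_c(t)=1-e^{D_c(t)-\mu_c}$ otherwise.

\emph{Step 1: the virtual process.} Draw independent Bernoulli variables $I_c$ with means $1-e^{-\mu_c}$. Given these, let class $c$ have virtual intensity
\[
\tilde d_c(t)=I_c\,d_c(t)/\pi_c(t).
\]
All other sales keep their reference intensities. Here $d_c$, $D_c$ and $\pi_c$ are evaluated on the virtual history. Since $1/(1-e^{-z})\le1+1/z$ for $z>0$,
\begin{equation}\label{eq:boost}
\tilde d_c(t)\le(1+1/\delta_c)\,\delta_c\Lambda_c\le2\Lambda_c .
\end{equation}

We claim that the virtual history has the reference law. We also claim that, given the history before $t$, the $I_c$ are independent with means $\pi_c(t)$.

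The joint density of the variables $I_c$ and that history has one factor for each class, and a further factor for all other sales that is unchanged. Until the first class-$c$ sale, and on $I_c=1$,
\[
(1-e^{-\mu_c})\exp\Bigl(-\int_0^t\tilde d_c(s)\,ds\Bigr)=e^{-D_c(t)}-e^{-\mu_c}=e^{-D_c(t)}\pi_c(t).
\]
Suppose that there has been no class-$c$ sale. Then the factor for $c$ is $e^{-D_c(t)}\pi_c(t)$ when $I_c=1$, and $e^{-\mu_c}=e^{-D_c(t)}(1-\pi_c(t))$ when $I_c=0$. Suppose instead that the first such sale occurs at $s<t$. Then $I_c=1$, the factor up to and including that sale is $e^{-D_c(s)}d_c(s)$, and the later intensities equal the reference ones. So the joint density is the reference density times $\prod_c\pi_c(t)^{I_c}(1-\pi_c(t))^{1-I_c}$. This proves both claims.

\emph{Step 2: the real sales.} For each product $j$, select its highest class $c$ with $I_c=1$, and fix the price $p_c$. If there is no such class, never offer $j$. Put
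\[
\Xi_j(t)=\sum_{i\ne j}M_{ij}\sum_{c'\text{ of }i}\tilde d_{c'}(t),\qquad
y_j(t)=\tfrac12\tilde d_c(t)\max\{1-\tfrac12\Xi_j(t),0\}.
\]
If $y_j>0$, then $y_j/\Lambda_c\le1-\Xi_j/2$ by \eqref{eq:boost}, and $\sum_{i\ne j}y_iM_{ij}\le\Xi_j/2$. Thus \eqref{eq:rates} holds.

\emph{Step 3: the profit.} The real profit rate from a class $c$ of product $j$ is
\[
\frac{p_c}2\cdot\tilde d_c(t)\cdot\prod_{c'>c}(1-I_{c'})\cdot\max\{1-\tfrac12\Xi_j(t),0\},
\]
where $c'$ ranges over the classes of $j$. Given the history before $t$, the last three factors are independent. The first has mean $d_c(t)$. The third has mean at least $1/2$, because $\Xi_j(t)$ has conditional mean at most $1$ by \eqref{eq:load}. If no higher class of $j$ has sold, the second has mean at least $1-\sum_{c'>c}\mu_{c'}\ge0.999$.

Give each class-$c$ sale the weight $p_c$. Call it \emph{leading} if no higher class of the same product sold earlier. We have shown that $\Pc$ is at least $0.999/4$ times the expected weight of the leading sales. After a sale in class $c'$, the expected weight of later sales in lower classes of that product is at most $p_{c'}\sum_{c<c'}\delta_c\Lambda_c\le10^{-3}p_{c'}$. So the leading sales have expected weight at least $0.999\,W_{\rm thin}$. Finally, $4/0.999^2<4.01$.
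\end{proof}

\subsection{Proof of Lemma \ref{lem:safe}}\label{app:safe}

\paragraph{Capacity.} Consider the walk with transition matrix $\rho$ and no purchases. For $B\subseteq\J$, let $h_i^B$ be the probability that the walk started at $i$ visits $B$, counting time $0$. For $j\in B$, let $e_j^B$ be the probability that the walk started at $j$ never returns to $B$. Set $e_j^B=0$ outside $B$. Decomposing at the last visit to $B$ gives $h_i^B=\sum_j\Gamma_{ij}e_j^B$. For a function $f$ on $\J$, define
\[
\langle f\rangle_B=\sum_jV_je_j^Bf(j),\qquad \cp(B)=\langle1\rangle_B=\lambda\sum_i\theta_ih_i^B .
\]
The last expression shows that $\cp$ is monotone, subadditive, and positive on nonempty sets. For every row vector $\nu\ge0$ we have $\langle\nu M\rangle_B=\sum_i\nu_ih_i^B$. We need three facts.
\begin{enumerate}[label=(C\arabic*)]
\item The sales rates of any offer satisfy $\sum_{j\in B}d_j\le\langle dM\rangle_B\le\cp(B)$, by \eqref{eq:load}.
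\item If $G=\{j:M_{ij}>a\}$, then $a\cp(G)\le\langle M_{i\cdot}\rangle_G=h_i^G\le1$.
\item If $f(j)=\min\{M_{ij},a\}$ with $a>0$, then $\langle f\mathbf 1_B\rangle_{B'}\le\langle f\rangle_B$ for all $B,B'$.
\end{enumerate}
To prove (C3), put $w_j=V_jf(j)=\min\{\Gamma_{ij},aV_j\}$. Since $\Gamma_{i\cdot}\rho\le\Gamma_{i\cdot}$ and $V\rho\le V$, we have $w\rho\le w$. Hence $w=\nu\Gamma$, and $f=\nu M$, with $\nu=w(I-\rho)\ge0$. Start the walk from the measure $\nu$. Then $\langle f\mathbf 1_B\rangle_{B'}$ is the mass of walks whose last visit to $B'$ occurs at a point of $B$. This is at most the mass of walks that visit $B$, which is $\langle f\rangle_B$.

\paragraph{A maximal inequality.} Let $(\mathcal F_t)$ be the sales history of the reference policy, and let $\tau$ be the time of its $n$th sale, for a fixed $n$. We work on the event that this sale occurs. For $a>0$ and $s\ge0$ put
\[
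U_j^a(s)=\sum_{\text{sales }\sigma\text{ in }(\tau,\tau+s]}\min\{M_{i(\sigma)j},a\},
\]
where $i(\sigma)$ is the product sold. There are no sales after time $1$.

\begin{lemma}\label{lem:max}
For every $\mathcal F_\tau$-measurable set $G\subseteq\J$ and every integer $\beta\ge0$,
\[
\E\Bigl[\cp\bigl\{j\in G:\ U_j^a(s)\ge4s+4a(\beta+1)\text{ for some }s\ge0\bigr\}\Bigm|\mathcal F_\tau\Bigr]\le11e^{-\beta}\cp(G).
\]
\end{lemma}

\begin{proof}
Write $f_i=\min\{M_{i\cdot},a\}$. For integers $l\ge0$, let $B_l(s)=\{j\in G:U_j^a(s)\ge4la\}$ and $g_l(s)=\E[\cp(B_l(s))\mid\mathcal F_\tau]$. Thus $g_0=\cp(G)$.

The jumps of $U_j^a$ are at most $a$. So if $j\in B_{l+1}(s)$, the sales made after $j$ entered $B_l$ contribute at least $3a$ to $U_j^a(s)$. Writing $\tau+s_\sigma$ for the time of sale $\sigma$, we obtain
\[
3a\,\mathbf 1_{B_{l+1}(s)}\le\sum_{0<s_\sigma\le s}f_{i(\sigma)}\mathbf 1_{B_l(s_\sigma-)} .
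\]
Apply $\langle\cdot\rangle_{B_{l+1}(s)}$ to both sides, and then use (C3). On every sample path,
\[
3a\cp(B_{l+1}(s))\le\sum_{0<s_\sigma\le s}\langle f_{i(\sigma)}\rangle_{B_l(s_\sigma-)} .
\]
The sets on the right are predictable. By \eqref{eq:load}, $\sum_id_i(t)\langle f_i\rangle_B\le\cp(B)$ for every $B$. The compensation formula therefore gives $3a\,g_{l+1}(s)\le\int_0^sg_l(u)\,du$. By induction, and since $(ez)^l/l!\le e^{ez}$,
\[
g_l(s)\le\cp(G)\frac{(s/3a)^l}{l!}\le\cp(G)\,e^{es/(3a)-l}.
\]
If the barrier in the lemma is reached at some $s\in[(m-1)a,ma]$, then $j\in B_{m+\beta}(ma)$. Subadditivity bounds the expectation by $\cp(G)e^{-\beta}\sum_{m\ge1}e^{-(1-e/3)m}$. The sum is less than $11$.
\end{proof}

\paragraph{Safe sales.} For integers $m\ge0$, put $a_m=2^{-m}/H$ and $\gamma_m=4a_m(m+30)$. Then
\begin{equation}\label{eq:sum}
\gamma_0=120/H,\qquad\sum_{m\ge0}(a_m+\gamma_m)=250/H .
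\end{equation}
Consider a sale at time $\tau$ in a thick class $c$ of product $i$. Define $U$ from this $\tau$, and put $G_m=\{j:M_{ij}>a_{m+1}\}$. Call the sale \emph{safe} if the following hold:
\begin{enumerate}[label=(S\arabic*)]
\item $U_i^{a_0}(s)<4s+\gamma_0$ for all $s\ge0$.
\item If a product $j$ is sold at a time $t>\tau$, then $U_j^{a_m}(s)<4s+\gamma_m$ for all $m$ with $j\in G_m$ and all $0\le s<t-\tau$.
\item At most $\Lambda_c/H$ later sales belong to class $c$.
\end{enumerate}
Let $Y_c$ be the number of safe sales in class $c$.

\paragraph{Property (a).} Condition on $\mathcal F_\tau$. Lemma \ref{lem:max} with $G=\{i\}$ and $\beta=29$ shows that (S1) fails with probability at most $11e^{-29}$. By \eqref{eq:class} and Markov's inequality, (S3) fails with probability at most $H\delta_c$.

For (S2), let $E_m$ be the random set in Lemma \ref{lem:max} for $G=G_m$, $a=a_m$ and $\beta=m+29$. The products whose sale at time $t$ would violate (S2) form a predictable subset of $\bigcup_mE_m$. By (C1), their total sales intensity is at most $\sum_m\cp(E_m)$. By (C2), $\cp(G_m)\le2^{m+1}H$. So the expected number of violating sales is at most
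\[
\sum_{m\ge0}11e^{-m-29}\,2^{m+1}H=\frac{22He^{-29}}{1-2/e}<10^{-4}.
\]
Each thick sale is therefore safe with conditional probability at least $0.999$. Summing over $n$, on the events that the $n$th sale has class $c$, proves (a).

\paragraph{Property (b).} Apply (S3) to the earliest safe sale of class $c$. This gives $Y_c\le1+\Lambda_c/H\le2\Lambda_c/H$.

\paragraph{Property (c).} Fix a safe sale of $j$, at time $t$. Since $j$ has a thick class, \eqref{eq:load} gives $M_{ij}\le a_0$ for all $i$. This sale contributes at most $a_0$ to $\sum_iY_iM_{ij}$. By (S1), later sales contribute at most $4(1-t)+\gamma_0$.

Now consider the earlier safe sales $\sigma$ with $M_{i(\sigma)j}>0$. Give $\sigma$ the \emph{scale} $m$ for which $a_{m+1}<M_{i(\sigma)j}\le a_m$. Let $\sigma_1$ be the earliest of these sales. Given $\sigma_l$, let $\sigma_{l+1}$ be the earliest one whose scale is smaller than that of $\sigma_l$, if there is one. This produces times $t_1<\dots<t_k$ and scales $m_1>\dots>m_k$. Put $t_{k+1}=t$.

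Every safe sale $\sigma$ in $[t_l,t_{l+1})$ has $M_{i(\sigma)j}\le a_{m_l}$, so truncation at $a_{m_l}$ does not change its contribution. Apply (S2) for $\sigma_l$ to the sale of $j$ at time $t$. It shows that the safe sales in $[t_l,t_{l+1})$ contribute at most
\[
a_{m_l}+4(t_{l+1}-t_l)+\gamma_{m_l}.
\]
The scales are distinct, so by \eqref{eq:sum} these bounds add up to at most $4t+250/H$. In total, $\sum_iY_iM_{ij}\le4+371/H\le4.001$. \qed

\subsection{Proof of Lemma \ref{lem:thick}}\label{app:thick}

Before the season, simulate the reference policy and obtain $Y$ from Lemma \ref{lem:safe}. Consider a product $j$ with $Y_j>0$. Its thick classes form an initial segment of its classes. By property (b) and \eqref{eq:class}, $Y_j\le4\Lambda_{(j,21)}/H$. So there is a highest thick class $c$ of $j$ with $\Lambda_c\ge100Y_j$. Fix the price $P_j=p_c$.

If $c^+$ exists and is thick, then $\Lambda_{c^+}<100Y_j$. In that case (b) and \eqref{eq:class} give
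\[
\sum_{\text{thick }c'>c}p_{c'}Y_{c'}\le\frac4Hp_{c^+}\Lambda_{c^+}\le\frac{800}HP_jY_j .
\]
The classes up to $c$ have $p_{c'}\le P_j$. So in all cases
\begin{equation}\label{eq:one}
\sum_{\text{thick }c'\text{ of }j}p_{c'}Y_{c'}\le1.001\,P_jY_j .
\end{equation}

During the season, sell $j$ at intensity $y_j=Y_j/4.02$ until $Y_j$ units have been sold. These intensities are attainable by Lemma \ref{lem:rates}, because property (c) gives
\[
\frac{y_j}{\Lambda_j(P_j)}+\sum_{i\ne j}y_iM_{ij}\le\frac{0.01+4.001}{4.02}<1\qquad\text{whenever }y_j>0,
\]
and setting coordinates to zero preserves \eqref{eq:rates}. The resource constraints hold because real sales never exceed simulated sales.

Given $Y$, Markov's inequality shows that $j$ has reached its limit by time $t$ with probability at most $y_jt/Y_j\le t/4$. So its expected sales are at least $7y_j/8$. With \eqref{eq:one} and property (a),
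\[
\Pc\ge\frac78\cdot\frac1{4.02}\cdot\frac{0.999}{1.001}\,W_{\rm thick}\ge\frac{W_{\rm thick}}{4.61}.
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:pareto}}\label{app:pareto}

The equality $\Zc=\Zd$ follows from Theorem \ref{thm:fluid}(c). We construct an instance with $K$ stages that call for different prices. The products available in each stage depend on the sales in the earlier stages.

\paragraph{The instance.} Let $C$ be a large perfect square divisible by $K^K$, and put $\Delta=3\sqrt C$. Then take $\varepsilon>0$ small, with $1/\varepsilon$ an integer. Set $z_k=K^k$ for $0\le k\le K$, and
\[
n_k=C/z_k,\qquad m_k=Cz_k/\varepsilon\quad(1\le k\le K),\qquad J=\varepsilon^{-(\Delta+4)}.
\]
Note that $\sum_kn_k\le C$. Let $\rho=0$ and $\lambda\theta_j=\varepsilon$ for every $j$.

Form a tree whose root has depth $1$. A node of depth $k\le K$ has one child for each subset of $\{1,\dots,m_k\}$ of size at most $n_k$. Below, ``node'' means a node of depth at most $K$. For small $\varepsilon$ we have $m_k+1\le\varepsilon^{-2}$, so there are at most $K\varepsilon^{-2C}$ nodes.

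Give each node $u$ of depth $k$ an independent, uniformly random, ordered set $A_u$ of $m_k$ products. A root-to-leaf path then specifies nodes $u_1,\dots,u_K$ and sets $S_k\subseteq A_{u_k}$ with $|S_k|\le n_k$. The set $P(u_k)=S_1\cup\dots\cup S_{k-1}$ is determined by $u_k$. For small $\varepsilon$, we can fix the sets $A_u$ so that:
\begin{enumerate}[label=(T\arabic*)]
\item $|A_u\cap A_{u'}|\le\Delta$ whenever $u\ne u'$;
\item for each $F\subseteq\J$, at most $J$ nodes have $|A_u\cap F|>(|F|/J+1/K)|A_u|$.
\end{enumerate}
Indeed, a given pair violates (T1) with probability at most $(m_K^2/J)^\Delta\le\varepsilon^{9C}$, and there are at most $K^2\varepsilon^{-4C}$ pairs. By Hoeffding's inequality for sampling without replacement, (T2) fails with probability at most $2^J(K\varepsilon^{-2C}e^{-2/(\varepsilon K^2)})^J$. Both failure probabilities tend to zero with $\varepsilon$.

Each product may be sold once. A set of products is feasible if it lies in $S_1\cup\dots\cup S_K$ for some path. This family is downward closed. To express it with resources, use one unit resource per product and, for each infeasible set $S$, a resource of capacity $|S|-1$ shared by the products of $S$.

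\paragraph{Dynamic prices.} Divide the horizon into $K$ equal periods. In period $k$, offer the unsold products of $A_{u_k}$ at price $z_k/\sqrt K$, stopping after $n_k$ sales. The set sold determines $u_{k+1}$. As $\varepsilon\to0$, the number of these products that receive a willing customer in the period converges to a Poisson variable with mean $n_k$. The minimum of that variable and $n_k$ has mean at least $(1-1/e)n_k$. So, for small $\varepsilon$,
\begin{equation}\label{eq:dynlb}
\Pd\ge\sum_k\frac{n_k}2\cdot\frac{z_k}{\sqrt K}=\frac{C\sqrt K}2 .
\end{equation}

\paragraph{Constant prices.} Fix a price vector and an assortment policy. Let $F_k$ be the set of products priced in $(z_{k-1},z_k]$, and put $g_k=|F_k|/J+1/K$. Then $\sum_kg_k\le2$. Call a node $u$ of depth $k$ \emph{rich} if $|A_u\cap F_k|>g_km_k$. By (T2), at most $KJ$ nodes are rich.

At the end of the season, choose a path that covers the sold set. Assign each sale to a stage $k$ whose set $S_k$ contains it. Call a node $u$ \emph{forced} once more than $K\Delta$ products of $A_u$ have been sold. By (T1), every forced node lies on the chosen path. Let $u(t)$ be the deepest node forced before time $t$, and let $k(t)$ be its depth, with $k(t)=0$ if there is none. Both are predictable.

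A sale at time $t$ in a stage $k>k(t)$ occurs before $u_k$ is forced. There are at most $K(K\Delta+1)$ such sales. A sale in a stage $k<k(t)$ belongs to the predictable set $P(u(t))$, which has at most $C$ elements. The expected number of these is at most $C\varepsilon$.

Each remaining sale has stage $k=k(t)$ and belongs to $A_{u(t)}$. A product priced at $x$ earns at rate at most $\varepsilon/x$. We split these sales into four groups.
\begin{enumerate}
\item Sales at prices at most $z_{k-1}$ earn at most $\sum_kn_kz_{k-1}=C$.
\item Sales at prices above $z_k$ earn at rate at most $m_k\varepsilon/z_k=C$, and hence at most $C$ in expectation.
\item Consider sales from $F_k$ at a node that is not rich. Let $t_k$ be the expected time during which $k(t)=k$. Splitting these sales at any price $z>0$ bounds their expected profit by $n_kz+t_kg_km_k\varepsilon/z$. The infimum over $z$ is $2C\sqrt{t_kg_k}$. By Cauchy--Schwarz, the sum over $k$ is at most $2\sqrt2\,C$.
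\item Consider sales from $F_k$ at a rich node. The probability that, for some rich node $u$, at least $\Delta+5$ products of $P(u)$ receive a visitor is at most $KJ(C\varepsilon)^{\Delta+5}=KC^{\Delta+5}\varepsilon$. On this event the total profit is at most $CK^K$. Outside it, the stages before the deepest rich node on the path contain at most $\Delta+4$ sales. The stage of that node earns at most $n_kz_k=C$ from $F_k$.
\end{enumerate}
These bounds are uniform over prices and policies. Hence, as $\varepsilon\to0$,
\[
\Pc\le(3+2\sqrt2)C+K^K\bigl(K(K\Delta+1)+\Delta+4\bigr)+o(1).
\]
Since $\Delta=3\sqrt C$, the right side is at most $6C$ for large $C$ and then small $\varepsilon$. Together with \eqref{eq:dynlb}, this proves the theorem. \qed

\end{document}
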